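\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\St}{\mathrm{St}(n,k)}
\newcommand{\E}{\mathbb{E}}

\title{A Short Convergence Proof for the\\
Stochastic Variance Reduced Riemannian Eigensolver}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the theorem of Xu and Ke that the eigensolver SVRRG-EIGS converges
exponentially with a fixed learning rate. We prove it, with all of its stated
constants, in about two pages. Two ideas replace most of the original
argument. First, the error is a least-squares residual, so a single trial
solution bounds it after a retraction, with no matrix inverse to expand.
Second, the drift of the error pays for the variance of its noise, so each
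epoch contracts the error in expectation, with no concentration inequality and
no need to keep the inner iterates in a basin. The argument also gives a
failure probability independent of the target accuracy, and permits an epoch
length linear instead of cubic in the number of eigenvectors.
\end{abstract}

\section{Introduction}\label{sec.intro}
Computing the leading eigenvectors of a symmetric matrix is a basic task in
numerical analysis and machine learning. When the matrix is an average of many
pieces, a stochastic method can make progress after reading only one of them,
but its noise ordinarily forces the learning rate to decay. Variance reduction
\cite{JZ} removes this obstacle. Shamir applied it to principal component
analysis \cite{Shamir15,Shamir16}. Xu and Ke \cite{XK} carried it to the
Stiefel manifold, and showed that their algorithm, SVRRG-EIGS, converges
exponentially from a warm start.

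Their proof takes seventeen lemmas, five of them imported from
\cite{Shamir16}. Its length has two sources. The retraction brings in the
inverse of a random Gram matrix, which is handled by a chain of trace
inequalities and a second-order perturbation bound. In addition, the error
contracts only near the solution, so the recursion is conditioned on staying
there, and the probability of staying is estimated separately by the
Azuma--Hoeffding inequality. Both steps also occur in the analyses of the
closest related block methods \cite{Shamir16,Tang}.

We give a proof that needs neither step. A three-line least-squares argument
takes the place of the first (Lemma~\ref{lem.step}), and a second-moment
calculation takes the place of the other (Lemma~\ref{lem.epoch}). We use no
result from the papers above. The only probabilistic tools are the
orthogonality of martingale increments and Markov's inequality.

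Section~\ref{sec.pre} fixes notation and Section~\ref{sec.alg} recalls the
algorithm. Section~\ref{sec.ans} states the theorem and a stronger form of it.
Earlier work is compared and credited in Section~\ref{sec.rel}, and
Section~\ref{sec.con} concludes. The appendix contains the whole proof.

\section{Preliminaries and Notations}\label{sec.pre}

\subsection{Matrix Eigen-decomposition}\label{sec.ed}
Throughout, $A\in\mathbb{R}^{n\times n}$ is symmetric and
\[
A=\frac1L\sum_{l=1}^{L}A^{(l)},\qquad \max_l\|A^{(l)}\|_2\le 1 .
\]
The pieces $A^{(l)}$ need not be symmetric. Let $u_1,\dots,u_n$ be orthonormal
eigenvectors of $A$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. We fix
$1\le k<n$, put $V=[u_1,\dots,u_k]$, and assume that the eigen-gap
$\tau=\lambda_k-\lambda_{k+1}$ is positive. Note that $\tau\le2$. The error of
a point $X$ on the Stiefel manifold
$\St=\{X\in\mathbb{R}^{n\times k}:X^\top X=I\}$ is measured by the potential
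function
\[
\Theta(X)=k-\|V^\top X\|_F^2 .
\]

\subsection{Riemannian Gradient and Retraction}
We use the inner product $\langle\xi,\eta\rangle=\tr(\xi^\top\eta)$. A matrix
$\xi$ is tangent to $\St$ at $X$ if $X^\top\xi+\xi^\top X=0$. The orthogonal
projection onto the tangent space, which serves as vector transport, and the
retraction of a tangent vector $\xi$ are
\[
\mathcal{T}_X(\zeta)=(I-XX^\top)\zeta+\tfrac12X(X^\top\zeta-\zeta^\top X),
\qquad
R_X(\xi)=(X+\xi)(I+\xi^\top\xi)^{-1/2}.
\]
Since $(X+\xi)^\top(X+\xi)=I+\xi^\top\xi$, the columns of $R_X(\xi)$ form an
orthonormal basis of the column space of $X+\xi$. We need nothing else about
the retraction. The Riemannian gradient of $\frac12\tr(X^\top AX)$ and its
stochastic version are the tangent vectors
\[
g(X)=(I-XX^\top)AX,\qquad G(l,X)=(I-XX^\top)A^{(l)}X .
\]

\section{SVRRG-EIGS}\label{sec.alg}
The algorithm takes an initial point $\tilde X^{(0)}\in\St$, a learning rate
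$\alpha>0$ and an epoch length $m\ge1$. Epoch $s$ starts from the snapshot
$X^{(0)}=\tilde X=\tilde X^{(s-1)}$, performs $m$ iterations, and returns
$\tilde X^{(s)}=X^{(m)}$.

An iteration at $X=X^{(t)}$ first aligns the snapshot with $X$. From an SVD
$X^\top\tilde X=Q_1\Omega Q_2^\top$ it forms $B^{(t)}=Q_2Q_1^\top$ and
$Z=\tilde XB^{(t)}\in\St$, so that
\begin{equation}\label{eq.align}
ZZ^\top=\tilde X\tilde X^\top,\qquad X^\top Z=Q_1\Omega Q_1^\top\succeq0 .
\end{equation}
It then draws $y$ uniformly from $\{1,\dots,L\}$, independently of the past,
and sets
\begin{equation}\label{eq.update}
\tilde G=G(y,X)-\mathcal{T}_X\big(G(y,Z)-g(Z)\big),\qquad
X^{(t+1)}=R_X(\alpha\tilde G).
\end{equation}
This is the iteration analyzed by Xu and Ke: $\tilde G-g(X)$ is the matrix $W$
in \cite[Lemma B.3]{XK}. Their experiments take $B^{(t)}=I$, a variant to
which neither their proof nor ours applies.

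\section{Theoretical Analysis}\label{sec.ans}
The following is the main theorem of \cite{XK}.

\begin{theorem}[{\cite[Theorem 4.1]{XK}}]\label{thm.xk}
In the setting of Section~\ref{sec.ed}, let $\varepsilon\in(0,1)$ and
$0<\varphi<1/\lceil\log_2(1/\varepsilon)\rceil$. Suppose that
\begin{gather*}
\tilde b_0=\Theta(\tilde X^{(0)})<\frac12,\qquad
0<\alpha<\min\Big\{c_0\tau,\frac{c_1}{8c_2}\tau\varphi^2\Big\},\\
m\ge\frac{3\log(2/\varphi)}{c_1\alpha\tau},\qquad
c_3km\alpha^2+c_5k\sqrt{m\alpha^2\log(2/\varphi)}\le\frac12-\tilde b_0,
\end{gather*}
with the positive constants
\begin{align*}
c_0&=\min\Big\{\frac{1}{32\sqrt{3k\tau^2}},\frac{1}{c_1\tau^2},
\frac{\sqrt{(118406+144k^2)^2+18\tau(1+24k^2)}-(118406+144k^2)}
{24\tau(1+24k^2)}\Big\},\\
c_1&=\frac2\tau\Big(\frac\tau8-2\alpha(1+2\alpha)(1+24k^2)
-\frac{118400}{3}\alpha\Big),\qquad
c_2=96\big(k^2(1+2\alpha)+823\big),\\
c_3&=4(1+2\alpha)+192\Big(k^2(1+2\alpha)+\frac{7400}{9}\Big),\qquad
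c_4=\frac{20}{1-5c_0\tau}+c_0c_3\tau,\qquad c_5=\sqrt{2c_4}.
\end{align*}
Then after $T=\lceil\log(1/\varepsilon)/\log(2/\varphi)\rceil$ epochs of
SVRRG-EIGS, $\Theta(\tilde X^{(T)})\le\varepsilon$ holds with probability at
least $1-\lceil\log_2(1/\varepsilon)\rceil\varphi$.
\end{theorem}

Our argument gives a statement with weaker hypotheses and a stronger
conclusion.

\begin{theorem}\label{thm.new}
In the setting of Section~\ref{sec.ed}, let $\varphi\in(0,1)$ and
$\tilde b_0=\Theta(\tilde X^{(0)})$. Suppose that
\begin{equation}\label{eq.cond}
0<\alpha\le\frac{\tau\varphi^2}{2000k},\qquad
m\ge\frac{5\log(2/\varphi)}{\alpha\tau},\qquad
\tilde b_0+64km\alpha^2\le\frac12 .
\end{equation}
Then with probability at least $1-\varphi$, we have
$\Theta(\tilde X^{(s)})\le(\varphi/2)^s\,\tilde b_0$ for all $s\ge0$
simultaneously.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm.xk} from Theorem~\ref{thm.new}]
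The constants satisfy $0<c_1\le\frac14$, $c_2\ge96k$, $c_3\ge64$ and $c_5>0$.
The hypotheses therefore give $\alpha<\tau\varphi^2/(3072k)$,
$m\ge12\log(2/\varphi)/(\alpha\tau)$ and $64km\alpha^2\le\frac12-\tilde b_0$,
which imply \eqref{eq.cond}. Since $\lceil\log_2(1/\varepsilon)\rceil\ge1$, we
have $\varphi<1$ and $1-\varphi\ge1-\lceil\log_2(1/\varepsilon)\rceil\varphi$.
Finally, $(\varphi/2)^T\tilde b_0\le\varepsilon$ by the choice of $T$.
\end{proof}

For fixed $\varphi$ and $\tilde b_0<\frac12$, the conditions \eqref{eq.cond}
allow $\alpha$ of order $\tau/k$ and $m$ of order $k/\tau^2$. Those of
Theorem~\ref{thm.xk} force $m\alpha=\Omega(1/\tau)$ and
$m\alpha^2=O(k^{-3})$, hence $m=\Omega(k^3/\tau^2)$.

As in \cite{Shamir16,XK}, the proof passes from one iteration to one epoch to
one run. Up to noise and second-order terms, an iteration lowers the error $b$
by at least $2\alpha\tau(b-b^2)$. The obstacle is the term $b^2$, which is the
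reason for conditioning on $b\le\frac12$ in \cite{XK}. We observe that
$b\le\frac12+M$ on every sample path, where the martingale $M$ is the
accumulated noise. Thus $b^2\le\frac23b+\frac43M^2$ always. The variance of
$M$ is at most a multiple $O(k\alpha/\tau)$ of the total expected drift, and
that drift is bounded in terms of the initial error because the error cannot
become negative. What remains is a linear recursion for $\E[b]$.

\section{Related Work}\label{sec.rel}
The closest proofs are those of Xu and Ke \cite{XK} and Shamir
\cite{Shamir16}, and we keep their potential function and their three-stage
outline. The alignment \eqref{eq.align}, with the bound on $\|X-Z\|_F$ that it
yields, is due to Shamir. Lemma~\ref{lem.var} is a version of
\cite[Lemma B.3]{XK}, and follows the usual SVRG variance argument \cite{JZ}.
The first inequality of Lemma~\ref{lem.gap} is \cite[Lemma B.1]{XK}. We
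reprove it without von Neumann's trace inequality, by an entrywise calculation
of a kind familiar from double-bracket flows \cite{Brockett}.

For $k=1$, the estimate in Lemma~\ref{lem.step} and the drift $b(1-b)$ appear
in the analysis of Krasulina's method by Balsubramani, Dasgupta and Freund
\cite{BDF}. Tang \cite{Tang} obtains this drift for a block method on low-rank
data. That proof approximates an inverse Gram matrix, and controls the exit
from a basin by an exponential supermartingale and a maximal inequality.
Freezing least-squares coefficients at the previous iterate, as we do to prove
Lemma~\ref{lem.step}, is known as an algorithmic device in subspace tracking
\cite{Yang}. The lemma plays the role that the Grassmannian law of cosines
plays for geodesic steps in the deterministic analysis of Alimisis and
Vandereycken \cite{AV}.

SVRRG-EIGS is also studied in \cite{XKG}, and Xu and Gao \cite{XG} give a
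common framework for deterministic, stochastic and variance reduced block
solvers. We have not compared proofs in detail with these two papers. General
results on Riemannian SVRG \cite{ZRS,SKM,JMSZ} obtain linear rates from
convexity, gradient dominance or a \L ojasiewicz inequality on a region
containing the iterates, and so do not directly give Theorem~\ref{thm.xk}. Kim
and Klabjan \cite{KK} analyze a variance reduced power iteration in
expectation for $k=1$. The recent analysis of an incremental Grassmannian
method by Wang, Hu and Wai \cite{WHW} expands the polar step and proves basin
invariance. We are not aware of an earlier use of the argument of
Lemma~\ref{lem.epoch} for this problem.

\section{Conclusion}\label{sec.con}
The exponential convergence of SVRRG-EIGS follows from three elementary matrix
estimates and one second-moment calculation. Since only the column space of
the retracted point matters, the proof holds unchanged for any other
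orthonormalization, such as QR. The eigen-gap, the warm start and the
alignment of the snapshot remain assumptions, as they are in \cite{XK}.

\appendix
\section*{APPENDIX: Supplementary Material}

\section{Useful Lemmas}

\subsection{Definitions and Basics}
We freely use $\|BC\|_F\le\|B\|_2\|C\|_F$ and $\|BC\|_F\le\|B\|_F\|C\|_2$.
For $X,Z\in\St$, expanding the squares gives
\begin{equation}\label{eq.basic}
k-\|X^\top Z\|_F^2=\|(I-XX^\top)Z\|_F^2=\tfrac12\|XX^\top-ZZ^\top\|_F^2 .
\end{equation}
For $Z=V$, all three expressions equal $\Theta(X)$. Define
\[
D(X)=(I-XX^\top)VV^\top X ,
\]
which is $g(X)$ with $A$ replaced by $VV^\top$.

\subsection{Lemmas}

\begin{lemma}\label{lem.step}
For every $X\in\St$ and every tangent vector $\xi$ at $X$,
\[
\Theta(R_X(\xi))\le\Theta(X)-2\langle D(X),\xi\rangle+\|\xi\|_F^2 .
\]
\end{lemma}
\begin{proof}
By \eqref{eq.basic}, $\Theta(R_X(\xi))$ is the squared residual of projecting
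$V$ onto the column space of $X+\xi$. It therefore equals
$\min_{C\in\mathbb{R}^{k\times k}}\|V-(X+\xi)C\|_F^2$. The choice $C=X^\top V$
gives
\[
\Theta(R_X(\xi))\le\|(I-XX^\top)V-\xi X^\top V\|_F^2
=\Theta(X)-2\langle D(X),\xi\rangle+\|\xi X^\top V\|_F^2 ,
\]
and $\|X^\top V\|_2\le1$.
\end{proof}

\begin{lemma}\label{lem.gap}
For every $X\in\St$,
\[
\langle D(X),g(X)\rangle\ge\tau\|D(X)\|_F^2
\qquad\text{and}\qquad
\|D(X)\|_F^2\ge\Theta(X)-\Theta(X)^2 .
\]
\end{lemma}
\begin{proof}
Let $P=XX^\top$ and $p_{ij}=u_i^\top Pu_j=p_{ji}$. From $P^2=P$ we get
$p_{ii}=\sum_jp_{ij}^2$, so
\[
\langle D(X),g(X)\rangle=\tr\big(V^\top(I-P)APV\big)
=\sum_{i\le k}\Big(\lambda_ip_{ii}-\sum_{j=1}^n\lambda_jp_{ij}^2\Big)
=\sum_{i\le k<j}(\lambda_i-\lambda_j)p_{ij}^2 ,
\]
because the terms with $i,j\le k$ cancel in pairs. The same calculation with
$VV^\top$ in place of $A$ gives $\|D(X)\|_F^2=\sum_{i\le k<j}p_{ij}^2$, and
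the first inequality follows. For the second, the matrix $S=V^\top(I-P)V$ is
positive semidefinite with trace $\Theta(X)$, and
\[
\|D(X)\|_F^2=\tr\big(V^\top(I-P)VV^\top PV\big)=\tr(S-S^2)\ge\tr S-(\tr S)^2 .
\qedhere
\]
\end{proof}

\begin{lemma}\label{lem.var}
For fixed $X,\tilde X\in\St$, the direction $\tilde G$ in \eqref{eq.update}
satisfies
\[
\E[\tilde G]=g(X),\qquad \|\tilde G\|_F^2\le9k,\qquad
\E\|\tilde G\|_F^2\le24\,\Theta(X)+16\,\Theta(\tilde X).
\]
\end{lemma}
\begin{proof}
The first claim holds because $\mathcal{T}_X$ is linear. The second holds
because $\mathcal{T}_X$ does not increase the Frobenius norm, and each of
$G(y,X)$, $G(y,Z)$, $g(Z)$ has Frobenius norm at most $\sqrt k$.

By \eqref{eq.align}, $X^\top Z$ is symmetric with eigenvalues in $[0,1]$.
Hence
\[
\|X-Z\|_F^2=2\big(k-\tr(X^\top Z)\big)\le2\big(k-\|X^\top Z\|_F^2\big)
=\|XX^\top-ZZ^\top\|_F^2 .
\]
It follows that the difference
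\[
\Delta_l=G(l,X)-G(l,Z)=(I-XX^\top)A^{(l)}(X-Z)+(ZZ^\top-XX^\top)A^{(l)}Z
\]
satisfies $\|\Delta_l\|_F\le2\|XX^\top-\tilde X\tilde X^\top\|_F$. We use this
bound twice. In the special case $\tilde X=V$ we have $g(Z)=0$, so averaging
over $l$ gives $\|g(X)\|_F^2\le8\Theta(X)$ for every $X$, by \eqref{eq.basic}.
For general $\tilde X$, the triangle inequality through $VV^\top$ gives
$\|\Delta_l\|_F^2\le16(\Theta(X)+\Theta(\tilde X))$. Finally,
$\mathcal{T}_X$ fixes $G(y,X)$ and $g(X)$, so
$\tilde G=g(X)+\mathcal{T}_X(\Delta_y-\E[\Delta_y])$. Therefore
$\E\|\tilde G\|_F^2\le\|g(X)\|_F^2+\E\|\Delta_y\|_F^2$, which gives the third
claim.
\end{proof}

\section{Main Proof}

\subsection{One Iteration Analysis}
Consider an epoch with a fixed snapshot $\tilde X$. Let $\tilde G_t$ be the
direction used at $X^{(t)}$, and write
\[
b_t=\Theta(X^{(t)}),\qquad D_t=D(X^{(t)}),\qquad
M_t=-2\alpha\sum_{j<t}\big\langle D_j,\tilde G_j-g(X^{(j)})\big\rangle .
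\]
Thus $b_0=\Theta(\tilde X)$. By Lemma~\ref{lem.var}, $(M_t)$ is a martingale
with $M_0=0$. Lemmas \ref{lem.step} and \ref{lem.gap} give, on every sample
path,
\begin{equation}\label{eq.one}
b_{t+1}\le b_t-2\alpha\tau\|D_t\|_F^2+(M_{t+1}-M_t)+\alpha^2\|\tilde G_t\|_F^2 .
\end{equation}

\subsection{One Epoch Analysis}

\begin{lemma}\label{lem.epoch}
If $b_0+64km\alpha^2\le\frac12$, then
$\displaystyle\E[b_m]\le\Big(e^{-2m\alpha\tau/3}+\frac{240k\alpha}{\tau}\Big)b_0$.
\end{lemma}
\begin{proof}
Summing \eqref{eq.one} gives, for $0\le t\le m$,
\begin{equation}\label{eq.sum}
b_t+2\alpha\tau\sum_{j<t}\|D_j\|_F^2\le b_0+M_t+\alpha^2\sum_{j<t}\|\tilde G_j\|_F^2 .
\end{equation}
We use this inequality once in expectation and once pathwise.

\emph{In expectation.} Suppose that $\E[b_j]\le2b_0$ for all $j<t$. Then
$\E\|\tilde G_j\|_F^2\le64b_0$ for these $j$ by Lemma~\ref{lem.var}, and
\eqref{eq.sum} yields
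\[
\E[b_t]+2\alpha\tau\sum_{j<t}\E\|D_j\|_F^2\le b_0+64m\alpha^2b_0\le2b_0 .
\]
By induction, these bounds hold for every $t\le m$. In particular
$\sum_{j<t}\E\|D_j\|_F^2\le b_0/(\alpha\tau)$, as $b_t\ge0$. Martingale
increments are orthogonal, and a conditional variance is at most the
conditional second moment. Together with $\|\tilde G_j\|_F^2\le9k$, this gives
\begin{equation}\label{eq.mart}
\E[M_t^2]\le4\alpha^2\sum_{j<t}\E\big[\langle D_j,\tilde G_j\rangle^2\big]
\le36k\alpha^2\sum_{j<t}\E\|D_j\|_F^2\le\frac{36k\alpha}{\tau}\,b_0 .
\end{equation}

\emph{Pathwise.} From \eqref{eq.sum} we also have
$b_t\le b_0+9km\alpha^2+M_t\le\frac12+M_t$. Multiplying by $b_t\ge0$ and using
$b_tM_t\le\frac14b_t^2+M_t^2$, we get $b_t^2\le\frac23b_t+\frac43M_t^2$. By
Lemma~\ref{lem.gap} and \eqref{eq.mart},
\[
\E\|D_t\|_F^2\ge\E[b_t-b_t^2]\ge\frac13\E[b_t]-\frac{48k\alpha}{\tau}\,b_0 .
\]

Substituting this and $\E\|\tilde G_t\|_F^2\le64b_0$ into the expectation of
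\eqref{eq.one}, we obtain for $t<m$
\[
\E[b_{t+1}]\le\Big(1-\frac{2\alpha\tau}{3}\Big)\E[b_t]+(96k+64)\alpha^2b_0 .
\]
Here $0<2\alpha\tau/3<1$, since $\tau\le2$ and $\alpha^2\le1/128$. Unrolling
the recursion and using $96k+64\le160k$ proves the lemma.
\end{proof}

\subsection{One Run Analysis}

\begin{proof}[Proof of Theorem~\ref{thm.new}]
Put $q=\varphi/2$ and $\tilde b_s=\Theta(\tilde X^{(s)})$. By \eqref{eq.cond},
the factor in Lemma~\ref{lem.epoch} is at most $q^3+\varphi^2/8\le q^2$. Let
$E_s$ be the event that $\tilde b_r\le q^r\tilde b_0$ for all $r\le s$, so
that $E_0$ always holds. The event $E_{s-1}$ is determined before epoch $s$
and implies $\tilde b_{s-1}\le\tilde b_0$. On it, Lemma~\ref{lem.epoch}
applies to epoch $s$ conditionally on the earlier epochs. As the events $E_s$
decrease, induction gives
\[
\E[\tilde b_s\mathbf{1}_{E_{s-1}}]\le
q^2\,\E[\tilde b_{s-1}\mathbf{1}_{E_{s-1}}]\le q^{2s}\,\tilde b_0
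\qquad(s\ge1).
\]
By Markov's inequality, $E_{s-1}\setminus E_s$ has probability at most $q^s$
(and probability zero if $\tilde b_0=0$). Hence some $E_s$ fails with
probability at most $\sum_{s\ge1}q^s\le\varphi$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AV}
F.~Alimisis and B.~Vandereycken.
Geodesic convexity of the symmetric eigenvalue problem and convergence of
Riemannian steepest descent. arXiv:2209.03480, 2022.

\bibitem{BDF}
A.~Balsubramani, S.~Dasgupta and Y.~Freund.
The fast convergence of incremental PCA. In \emph{NIPS}, 2013.
arXiv:1501.03796.

\bibitem{Brockett}
R.~W. Brockett.
Dynamical systems that sort lists, diagonalize matrices, and solve linear
programming problems. \emph{Linear Algebra Appl.}, 146:79--91, 1991.

\bibitem{JMSZ}
B.~Jiang, S.~Ma, A.~M.-C. So and S.~Zhang.
Vector transport-free SVRG with general retraction for Riemannian
optimization: complexity analysis and practical implementation.
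arXiv:1705.09059, 2017.

\bibitem{JZ}
R.~Johnson and T.~Zhang.
Accelerating stochastic gradient descent using predictive variance reduction.
In \emph{NIPS}, 2013.

\bibitem{KK}
C.~Kim and D.~Klabjan.
Stochastic variance-reduced heavy ball power iteration. arXiv:1901.08179, 2019.

\bibitem{SKM}
H.~Sato, H.~Kasai and B.~Mishra.
Riemannian stochastic variance reduced gradient algorithm with retraction and
vector transport. arXiv:1702.05594, 2017.

\bibitem{Shamir15}
O.~Shamir.
A stochastic PCA and SVD algorithm with an exponential convergence rate.
In \emph{ICML}, 2015. arXiv:1409.2848.

\bibitem{Shamir16}
O.~Shamir.
Fast stochastic algorithms for SVD and PCA: convergence properties and
convexity. In \emph{ICML}, 2016. arXiv:1507.08788.

\bibitem{Tang}
C.~Tang.
Exponentially convergent stochastic $k$-PCA without variance reduction.
In \emph{NeurIPS}, 2019. arXiv:1904.01750.

\bibitem{WHW}
X.~Wang, J.~Hu and H.-T. Wai.
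Incremental aggregation on the Grassmannian for asynchronous eigenspace
computation. arXiv:2608.04406, 2026.

\bibitem{XG}
Z.~Xu and X.~Gao.
On truly block eigensolvers via Riemannian optimization.
In \emph{AISTATS}, PMLR 84:168--177, 2018.

\bibitem{XK}
Z.~Xu and Y.~Ke.
Stochastic variance reduced Riemannian eigensolver. arXiv:1605.08233, 2016.

\bibitem{XKG}
Z.~Xu, Y.~Ke and X.~Gao.
A fast algorithm for matrix eigen-decomposition. In \emph{UAI}, 2017.

\bibitem{Yang}
B.~Yang.
Projection approximation subspace tracking.
\emph{IEEE Trans. Signal Process.}, 43(1):95--107, 1995.

\bibitem{ZRS}
H.~Zhang, S.~J. Reddi and S.~Sra.
Riemannian SVRG: fast stochastic optimization on Riemannian manifolds.
In \emph{NIPS}, 2016. arXiv:1605.07147.

\end{thebibliography}

\end{document}
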